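# The Cost of a Common Smoothing Factor in Radial-Basis-Function Networks

Claude

*Autonomous unpublished manuscript*

**Radial-basis-function networks are universal approximators whether or not their nodes share one smoothing factor. We show that in high dimension sharing can cost exponentially many nodes, even when the kernel is chosen to suit the target and the weights and centroids are unrestricted. For a network of separated Gaussian nodes, the cost is determined up to polynomial equivalence by the Carleson interpolation constant of its smoothing factors.**

## 1 Introduction

Park and Sandberg (1991, 1993) studied two families of radial-basis-function (RBF) networks, one with a common smoothing factor and one with individual smoothing factors. Both are universal. We ask how many nodes the first family needs to do the work of the second.

We use the following notation. The dimension is $r\ge3$, and $|\cdot|$ is the Euclidean norm on $\mathbb R^r$. A function is *radial* if it depends only on $|x|$. Put $e_a(\xi)=\exp(-2\pi i\langle a,\xi\rangle)$ and $\hat f(\xi)=\int f(x)e_x(\xi)\,dx$. The *energy* of $f$ on a set of frequencies is the integral of $|\hat f|^2$ over that set. An *exponential sum with $n$ terms* is a linear combination of $n$ functions $e_z$. The symbols $[P,Q]_s$ and $[P]_s$ denote the $L^2$ inner product and norm for the uniform probability measure on the sphere $|\xi|^2=s$. The letters $c,C$ denote positive constants, absolute unless stated otherwise, whose values may change.

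For a real kernel $K$, the family $S_1(K)$ consists of the networks

$$q(x)=\sum_{i=1}^n w_iK\left(\frac{x-z_i}{\sigma_i}\right)$$

with real weights $w_i$, centroids $z_i\in\mathbb R^r$, and smoothing factors $\sigma_i>0$. Its subfamily $S_0(K)$ is obtained by requiring $\sigma_1=\dots=\sigma_n$.

Park and Sandberg (1993) proved that, for integrable $K$, the two families are dense in $L^1$ under exactly the same condition. They also characterized the density of $S_1(K)$ in $L^2$, and left open the choice of parameters for a prescribed accuracy. Later, Hangelbroek and Ron (2010) used individual smoothing factors to obtain wavelet rates with Gaussians. The lower bounds of Maiorov (2003) apply to both families alike. Bengio *et al.* (2006) gave lower bounds for Gaussian networks with a common smoothing factor.

A lower bound for one kernel leaves open whether the kernel is at fault. A kernel can be adapted to the target (see Wenzel and Santin 2026), and it can contain many scales. We therefore allow every radial kernel. Our targets are the $N$-node networks

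$$f=\sum_{j=1}^N K_j(\cdot-a_j),\qquad K_j=\sigma_j^{-r/2}K(\cdot/\sigma_j),\qquad \|K\|_2=1. \tag{1}$$

Let $n(f)$ be the least number of nodes in a network $q\in S_0(H)$ with $\|f-q\|_2\le1/10$, where $H$ ranges over *all* radial functions in $L^2(\mathbb R^r)$. Define

$$\rho_{jl}=\frac{|\sigma_j^2-\sigma_l^2|}{\sigma_j^2+\sigma_l^2},\qquad \gamma=\min_{j\ne l}\rho_{jl},\qquad \delta=\min_j\prod_{l\ne j}\rho_{jl}.$$

The number $\delta$ is the constant of Carleson (1958) for the points $\sigma_j^2$ of the right half-plane.

Theorem 1 shows that, for separated Gaussian nodes in high dimension,

$$N^{-C}\delta^{-c}\le n(f)\le N^C\delta^{-2}.$$

Thus smoothing factors that are far apart can be absorbed into one kernel at polynomial cost, whereas $N$ factors spread over $[1,2]$ cost exponentially many nodes. Theorems 2 and 3 extend the exponential lower bound to general target kernels and to any fixed improvement on the zero approximation.

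We know of no earlier superpolynomial separation of the two families that is valid for all radial kernels. The closest analogues are the depth separations of Eldan and Shamir (2016) and Daniely (2017). Like the former we work with Fourier transforms and unrestricted weights, and like the latter we expand functions of two unit vectors in spherical harmonics. The hard function of Eldan and Shamir is radial, however, and so costs one node here.

## 2 Approximation Results

If $H$ is radial and $q\in S_0(H)$ has $n$ nodes, then

$$\hat q(\xi)=h(|\xi|^2)P(\xi), \tag{2}$$

where $P$ is an exponential sum with $n$ terms. Since $h$ is arbitrary, it can magnify $P$ on the spheres where $P$ is smallest. We therefore need estimates relative to the size of $P$ on each individual sphere.

**Proposition 1.** *Let $P\ne0$ be an exponential sum with $n$ terms, let $s_0>0$, and let $\Lambda\ge8n$. For $s=s_0(1+t)$ put*

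$$M(t)=[P]_s,\qquad A_a(t)=[P,e_a]_s.$$

*There are a number $m>0$ and functions $F_a$, $a\in\mathbb R^r$, analytic and bounded by $\sqrt n\,m$ in the disc $|t|<2/5$, with the following properties.*

*(a) Suppose that $0<\beta\le1/20$, $0<\theta\le1/2$, and $\log\Lambda\,\log(1/\theta)\le c\beta^2r$. Then there is an integer $0\le d\le C\log\Lambda/\log(1/\beta)$ such that*

$$M(t)\ge\Lambda^{-C}\theta^d m,\qquad \sup_a|A_a(t)-F_a(t)|\le M(t)/\Lambda \tag{3}$$

*for all $t\in[-\beta,\beta]$ outside at most $d$ intervals of total length at most $2\theta$.*

*(b) If $r\ge\Lambda^C$, then $M(t)\ge m/2$ for $|t|\le r^{-1/4}$.*

**Proof.** Let $S$ be the sphere of radius $\sqrt{s_0/2}$. Let $E_t$ denote the average over pairs $u,v\in S$ whose angle has cosine $t$. Under this average $u$ and $v$ are each uniform on $S$, and $u+v$ is uniform on $|\xi|^2=s_0(1+t)$.

Apply Lemma 1 (in the appendix) to the span of the $n$ exponentials in $P$, with $\Theta=8n\Lambda^2\le\Lambda^3$. It gives a weight $0<\alpha\le1$ that equals 1 outside a set of probability at most $1/(8\Lambda^2)$. Define

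$$U(u,v)=\alpha(u)\alpha(v)P(u+v),\qquad m=\|U\|_{L^2(S\times S)}>0.$$

Using Lemma 1 in each variable gives $|U|\le\Lambda^3m$.

The function $U(u,v)\overline{e_a(u+v)}$ is a sum of $n$ products of a function of $u$ and a function of $v$. Let $F_a$ be the analytic function that Lemma 2 associates with it. Then $|F_a|\le\sqrt n\,m$. The Cauchy–Schwarz inequality on the event $\alpha(u)\alpha(v)<1$ gives

$$|A_a(t)-F_a(t)|\le\frac{M(t)}{2\Lambda}+\epsilon_r\sqrt n\,m,\qquad \epsilon_r=2e^{-(r-1)/8}. \tag{4}$$

It remains to bound $M$ from below. Put $V(t)=m^{-2}E_t|U|^2$, so that $M(t)^2\ge m^2V(t)$. The function $|U|^2$ is a sum of $n^2$ products and has $L^2$ norm at most $\Lambda^3m^2$. By Lemma 2, there is an analytic $F$ on the disc with

$$|F|\le\Lambda^4,\qquad |V(t)-F(t)|\le\epsilon_r\Lambda^4\quad\text{for real }t. \tag{5}$$

For independent $u,v$, the mean of $V(t)$ is 1, and $|t|>\beta$ has probability at most $2e^{-r\beta^2/2}$. Since $V\le\Lambda^6$, the hypothesis of (a) gives a $t_0\in[-\beta,\beta]$ with $V(t_0)\ge1/2$. Hence $|F(t_0)|\ge1/4$.

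Lemma 3, applied to $4F$, now gives $|F|\ge\Lambda^{-C}\theta^d$ outside intervals of the required kind. If the constant $c$ in (a) is small enough, this lower bound is at least twice $\epsilon_r\Lambda^4$. That proves the first inequality in equation 3. For small enough $c$, that inequality in turn makes the last term of equation 4 at most $M(t)/(2\Lambda)$, which proves the second.

For (b), take $\beta=r^{-1/4}$ and $\theta=1/2$ above. Equation 5 and Cauchy's estimate give

$$|V(t)-V(t_0)|\le C\Lambda^4(\beta+\epsilon_r)\le1/4$$

for $|t|\le\beta$. Thus $V(t)\ge1/4$. □

Our first theorem determines the cost of a common smoothing factor for Gaussian targets.

**Theorem 1.** *There are absolute constants $c,C>0$ for which the following holds. Let $f$ be given by equation 1, with $K(x)=2^{r/4}e^{-\pi|x|^2}$, $N\ge2$, and distinct $\sigma_j$. Assume that*

$$r\ge(N/\gamma)^C,\qquad |a_j-a_l|\ge CN\max_i\sigma_i\quad(j\ne l).$$

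*Then*

$$N^{-C}\delta^{-c}\le n(f)\le N^C\delta^{-2}.$$

*If also $r\ge(N/\delta)^C$, then $n(f)\ge C^{-N}\delta^{-2}$.*

**Proof.** We regard radial functions of $\xi$ as functions of $s=|\xi|^2$. Let $\omega_j$ be the law of $s$ under the density $|\hat K_j|^2$. It is the law of $s_j\chi_r^2/r$, where $s_j=r/(4\pi\sigma_j^2)$, and its density is at most $C\sqrt r/s_j$. Put

$$\beta=r^{-1/4},\qquad I_j=\{s:|s/s_j-1|\le\beta\}.$$

By hypothesis $\beta\le\gamma/(1000N^2)$, so the $I_j$ are disjoint. The standard chi-square tail bound gives $\omega_j(I_j)\ge1-2e^{-\sqrt r/8}$. Consequently the function $g$ defined by

$$\hat g=\sum_j1_{I_j}\hat K_je_{a_j}$$

satisfies $\|f-g\|_2\le1/100$.

*Upper bound.* Define

$$b_l(s)=\frac{s-s_l}{s+s_l},\qquad \phi_j=(1-b_j^2)\prod_{l\ne j}b_l.$$

We have $|b_j(s_l)|=\rho_{jl}$, and $|b_j(s)-b_j(s_l)|\le\beta$ for $s\in I_l$. Therefore, on $I_l$,

$$|\phi_l|\ge\delta/2,\qquad |\phi_j/\phi_l|\le2\beta/\gamma\quad(j\ne l). \tag{6}$$

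The rational function $\phi_j$ vanishes at infinity and has only negative real poles. Thus $\phi_j(s)=\int_0^\infty e^{-\tau s}\nu_j(\tau)\,d\tau$ with $\nu_j$ real. To estimate $\|\nu_j\|_1$ we may scale so that $s_j=1$. Since $|b_l(iy)|=1$ and $|b_l'(iy)|\le1/|y|$,

$$|\phi_j(iy)|\le\frac{4|y|}{1+y^2},\qquad |\phi_j'(iy)|\le\frac{4N}{1+y^2}.$$

The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|\nu_j\|_1\le C(\|\nu_j\|_2+\|\tau\nu_j\|_2)\le CN.$$

Each $e^{-\tau|\xi|^2}$ is the Fourier transform of a probability measure. Hence $\sum_j\phi_je_{a_j}$ is the Fourier transform of a real measure $\mu$ with total variation $\|\mu\|\le CN^2$.

Define a real radial kernel by

$$\hat H=\sum_l1_{I_l}\hat K_l/\phi_l.$$

By equation 6, $\|H\|_2\le2\sqrt N/\delta$ and $\|H*\mu-g\|_2\le2N^{3/2}\beta/\gamma\le1/100$.

We finish with Maurey's sampling argument (see Barron 1993). Draw $n$ independent centroids from $|\mu|/\|\mu\|$, and give them weights $\pm\|\mu\|/n$ according to the sign of $\mu$. The resulting $q\in S_0(H)$ has mean $H*\mu$, and

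$$E\|q-H*\mu\|_2^2\le\|\mu\|^2\|H\|_2^2/n.$$

Thus $n(f)\le CN^5\delta^{-2}$.

*Lower bound.* Let $q$ be as in equation 2, with $\|f-q\|_2\le1/10$. We may assume that $n\le\delta^{-2}\le\gamma^{-2N}$. For $s\in I_l$ put

$$\lambda_l(s)=h(s)/\hat K_l(s),\qquad \Delta_l(s)=[\lambda_l(s)P-e_{a_l}]_s.$$

Then

$$\sum_l\int_{I_l}\Delta_l^2\,d\omega_l\le\|g-q\|_2^2\le1/50. \tag{7}$$

Let $\Omega_l$ be the subset of $I_l$ on which $\Delta_l^2$ is at most twice the $l$th integral in equation 7. Markov's inequality gives $\omega_l(\Omega_l)\ge1/3$, so $\Omega_l$ has length at least $cs_l/\sqrt r$. Any choice of points $s_l'\in\Omega_l$ satisfies $\sum_l\Delta_l(s_l')^2\le1/25$.

Fix $j$, and let $J=\{l:\rho_{jl}\le1/100\}$, which contains $j$. Apply Proposition 1 with $s_0=s_j$ and $\Lambda=8nN$. We use part (a) twice with $\theta=1/r$, once on $[-1/20,1/20]$ and once on $[-\beta,\beta]$. This is permitted because $\log\Lambda\le CN/\gamma$. In the second application $d\le C\log\Lambda/\log r$, and so $\theta^d\ge\Lambda^{-C}$.

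The exceptional sets have length at most $2/r$. We can therefore choose $s_l'=s_j(1+t_l)\in\Omega_l$, for $l\in J$, so that

$$\sup_a|A_a(t_l)-F_a(t_l)|\le M(t_l)/\Lambda,\qquad M(t_j)\ge\Lambda^{-C}m. \tag{8}$$

Write $\lambda_l=\lambda_l(s_l')$, and note that $0.8\le|\lambda_l|M(t_l)\le1.2$.

A coordinate on the unit sphere has a unimodal density bounded by $\sqrt r$. Integration by parts therefore gives

$$|[e_a,e_b]_s|\le\frac{\sqrt{r/s}}{|a-b|}. \tag{9}$$

On the chosen spheres, the inner products of distinct $e_{a_i}$ thus have modulus at most $1/(10N)$, and their Gram matrix has norm at most $1.1$.

Consider the matrix $X_{il}=\lambda_lF_{a_i}(t_l)$, with $i,l\in J$. We have

$$X_{il}=[e_{a_l},e_{a_i}]_{s_l'}+[\lambda_lP-e_{a_l},e_{a_i}]_{s_l'}+\lambda_l(F_{a_i}-A_{a_i})(t_l).$$

In Frobenius norm, the first matrix on the right is within $0.1$ of the identity. The second has norm at most $\sqrt{1.1}/5$, and the third at most $1.2N/\Lambda\le0.15$. Hence $\|X^{-1}\|\le2$.

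Now put $\Phi=\sum_{i\in J}(X^{-1})_{ji}F_{a_i}$. This function is bounded by $2\sqrt{nN}\,m$, equals $1/\lambda_j$ at $t_j$, and vanishes at the other $t_l$. These zeros are distinct and satisfy $|t_l-t_j|\le3\rho_{jl}$. Jensen's formula on the disc of radius $1/3$ about $t_j$ gives

$$\frac{M(t_j)}{1.2}\le|\Phi(t_j)|\le2\sqrt{nN}\,m\prod_{l\in J\setminus\{j\}}9\rho_{jl}. \tag{10}$$

Since $9\rho_{jl}\le\rho_{jl}^{1/2}$ for $l\in J$, equations 8 and 10 show that

$$\sum_{l\in J\setminus\{j\}}\log(1/\rho_{jl})\le C\log\Lambda. \tag{11}$$

This holds for every $j$. Because $\rho_{jl}=\tanh|\log\sigma_j-\log\sigma_l|$, it follows that each interval of length $1/100$ contains at most $C\log\Lambda$ of the numbers $\log\sigma_l$. The terms omitted from equation 11 therefore total at most

$$C\log\Lambda\sum_{k\ge1}\log\coth(k/100)\le C\log\Lambda.$$

Thus $\delta^{-1}\le(8nN)^C$, which is the first lower bound.

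If $r\ge(N/\delta)^C$, part (b) of Proposition 1 gives $M(t_j)\ge m/2$ in equation 10. Choose $j$ to attain the minimum defining $\delta$. The factors $\rho_{jl}$ with $l\notin J$ exceed $1/100$, so equation 10 gives $n\ge C^{-N}\delta^{-2}$. □

Three cases illustrate the theorem.

1. For $\sigma_j=2^j$, the constant $\delta$ is bounded below. A suitable kernel then needs only polynomially many nodes.
2. For $\sigma_j=2^{j/N}$, we have $c|j-l|/N\le\rho_{jl}\le3/5$, and so $C^{-N}\le\delta\le(3/5)^{N-1}$. Hence $n(f)=e^{\Theta(N)}$, in a dimension polynomial in $N$.
3. For fixed $N$ and sufficiently large dimension, $n(f)$ is within constant factors of $\delta^{-2}$. The exponent 2 in the upper bound is therefore optimal.

The lower bound extends beyond $L^2$.

**Proposition 2.** *Let $1<p<2$, and normalize the Gaussians $K_j$ in $L^p$. Assume the hypotheses of Theorem 1, with $C$ depending on $p$. If $H\in L^p$ is radial and $q\in S_0(H)$ satisfies $\|f-q\|_p\le1/(10\sqrt N)$, then $q$ has at least $N^{-C}\delta^{-c}$ nodes.*

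**Proof.** Let $p'=p/(p-1)$. Beckner (1975) proved that the norm $A$ of the Fourier transform from $L^p$ to $L^{p'}$ is attained by Gaussians. Thus $\|\hat K_j\|_{p'}=A$.

Repeat the preceding construction with the densities $|\hat K_j/A|^{p'}$, for which $s_j=r/(2\pi p'\sigma_j^2)$. The tail bound gives $\|\hat f-\hat g\|_{p'}\le A/(100\sqrt N)$. By Hölder's inequality,

$$\left(\int_{I_l}\Delta_l^2\,d\omega_l\right)^{1/2}\le A^{-1}\|\hat g-\hat q\|_{p'}\le0.11/\sqrt N.$$

The sum in equation 7 is again at most $1/50$, and the rest of the proof is unchanged. □

We next allow general radial target kernels and much larger errors. We also allow the approximating network to use several smoothing factors, each with its own kernel.

**Theorem 2.** *Let $0<\eta<1$ and $B\ge2$. Let $K$ be radial, with $\|K\|_2=1$, and suppose that its energy outside some band $R\le|\xi|\le BR$ is at most $\eta^2/1000$. Let $f$ be given by equation 1, with $\sigma_j=2^{j/N}$ and with centroids sufficiently far apart. Let $\kappa$ be the operator norm of the Gram matrix of $K_1,\dots,K_N$.*

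*Suppose that $q=q_1+\dots+q_L$ has $n$ nodes in all, where $q_l\in S_0(H_l)$ and each $H_l\in L^2$ is radial. Choose $T\ge1$ with $\|q_l\|_2\le T\|f\|_2$ for every $l$. If $\|f-q\|_2\le(1-\eta)\|f\|_2$, then*

$$L\log(2L)\log(8nNT)\ge c(\eta,B)\min(r,N/\kappa). \tag{12}$$

*When $L=1$, one can always take $T=2$.*

**Proof.** Put $\epsilon=\eta^2/1000$, and call $R/2\le|\xi|\le BR$ the band. By equation 9 and the Riemann–Lebesgue lemma, sufficient separation of the centroids ensures that:

- $N/2\le\|f\|_2^2\le2N$;
- the energy of $f$ outside the band is at most $2\epsilon N$;
- on every sphere in the band, the Gram matrix of the $e_{a_j}$ has norm at most 2.

The error hypothesis gives

$$\|q\|_2\le2\|f\|_2\le\sqrt{8N},\qquad \int fq\ge\eta N/2. \tag{13}$$

This proves the last assertion. Discard any zero $q_l$, and suppose that equation 12 fails for a sufficiently small $c(\eta,B)$.

Divide the band into $b\le C\log B$ pieces, each contained in a set $s=s_0(1+t)$, $|t|\le1/20$. Write $\hat q_l=h_lP_l$. On each piece, apply Proposition 1(a) to each $P_l$, with

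$$\Lambda=8nNT,\qquad \beta=1/20,\qquad \theta=\epsilon/(3bL).$$

The failure of equation 12 ensures its hypothesis.

The laws of $\log s$ under the densities $|\hat K_j|^2$ are translates of one another, with step $(2\log2)/N$. Their sum therefore assigns mass at most $N\ell+1$ to any interval of length $\ell$. It assigns to all the exceptional intervals a mass of at most

$$bL(3N\theta+C\log\Lambda)\le2\epsilon N,$$

where we used $\kappa\ge1$ and the failure of equation 12. Thus $f$ has energy at most $6\epsilon N$ on the exceptional spheres and outside the band. These frequencies contribute at most $\sqrt{48\epsilon}\,N\le\eta N/4$ to $\int fq$.

On the remaining part of one piece, define vectors in $\mathbb C^N$ by

$$v(s)=([\hat q,e_{a_j}]_s)_j,\qquad k(s)=(\hat K_j(s))_j.$$

Replace each $F_a$ by its Taylor polynomial of degree $D=\lceil C\log\Lambda\log(1/\theta)\rceil$. The error is at most $8^{-D}\sqrt n\,m$, and hence at most $M(t)/\Lambda$ by equation 3. The vectors of Taylor coefficients, for all $L$ sums $P_l$, span a subspace of dimension at most $L(D+1)$. If $\Pi$ is the orthogonal projection onto it, then

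$$|v(s)-\Pi v(s)|\le\frac{2\sqrt N}{\Lambda}\sum_l[\hat q_l]_s.$$

Also $|v(s)|^2\le2[\hat q]_s^2$, while

$$\int|k|^2\,d\xi=N,\qquad \int|\Pi k|^2\,d\xi\le\kappa L(D+1).$$

The contribution of this part to $\int fq$ is the integral of $\langle v,\Pi k\rangle+\langle v-\Pi v,k\rangle$. Since $L\le n$, its modulus is at most

$$4\sqrt{N\kappa L(D+1)}+\frac{2NLT}{\Lambda}\|f\|_2\le5\sqrt{N\kappa L(D+1)}.$$

Summing over the pieces and using equation 13 gives

$$L(D+1)\ge\frac{\eta^2N}{400b^2\kappa}.$$

But $D+1\le C(\eta,B)\log(2L)\log\Lambda$, so equation 12 holds after all. □

For Gaussians in high dimension and $L\le\sqrt N$, this bound is sharp up to the factor $\log(2L)$. To see this, divide the nodes into $L$ interleaved classes and apply the upper bound of Theorem 1 to each.

The hypotheses of Theorem 2 hold uniformly for log-concave kernels in high dimension. These include the Gaussian, $e^{-|x|}$, and $(1-|x|^2)_+^\nu$ with $\nu>0$, after normalization.

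**Theorem 3.** *Let $0<\eta<1$. Suppose that $K$ is radial and log-concave, $\|K\|_2=1$, and $N\le\sqrt r$. If $K$ is a multiple of the characteristic function of a ball, assume only that $N\le r$. Let $f$ be given by equation 1, with $\sigma_j=2^{j/N}$ and with centroids sufficiently far apart.*

*Then, for every radial $H\in L^2$, every $q\in S_0(H)$ satisfying $\|f-q\|_2\le(1-\eta)\|f\|_2$ has at least $e^{c(\eta)N}/(16N)$ nodes.*

**Proof.** By decreasing $c(\eta)$, we may assume that $r$ is large in terms of $\eta$. We verify the hypotheses of Theorem 2 with $\kappa\le C$ and $B=B(\eta)$.

Write $K^2=e^{-W(|x|)}$, with $W$ convex, nondecreasing, and possibly infinite. Under the density $K^2$, the variable $Y=\log|x|$ has a log-concave density $p(y)$ proportional to $\exp(ry-W(e^y))$. Dilate $K$ so that $p$ has its maximum at 0. Then $r$ is a subgradient of $W$ at 1, and so

$$p(y)\le p(0)\exp[-r(e^y-1-y)].$$

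In particular $p(\pm2/\sqrt r)\le p(0)/e$. Log-concavity now gives

$$\Pr(|Y|>y)\le e^{1-y\sqrt r/2}\qquad(y\ge0). \tag{14}$$

With $d=(j-l)(\log2)/N$, it follows that

$$\int K_jK_l=\int\sqrt{p(y)p(y-d)}\,dy\le4e^{-|d|\sqrt r/8}.$$

Summing along a row gives $\kappa\le C$ for $N\le\sqrt r$. For the ball this inner product is exactly $2^{-|j-l|r/(2N)}$, and $N\le r$ suffices.

By equation 14, the norm of $K$ outside $|x|\le e$ tends to zero as $r\to\infty$, uniformly in $K$. The part inside has energy on $|\xi|\le r/100$ at most the product of the volumes of these two balls. That product is at most $(2\pi e^2/100)^r<2^{-r}$.

Finally, $K^2$ is unimodal on lines. Polar coordinates and equation 14 give

$$\|K-K(\cdot-z)\|_2^2\le\|K^2-K^2(\cdot-z)\|_1\le2|z|\int_{z^\perp}K^2\le2|z|\sqrt r\,Ee^{-Y}\le C|z|\sqrt r.$$

Average over $|z|=2/(B'\sqrt r)$. By equation 9, the average of $e_z(\xi)$ has modulus at most $1/2$ when $|\xi|\ge B'r$. The energy of $K$ at these frequencies is therefore at most $C/B'$. Taking $B'$ large in terms of $\eta$ completes the verification. □

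## 3 Concluding Remarks

The two universal families of RBF networks are exponentially different in size. A sum of $N$ positive nodes with smoothing factors between 1 and 2 can require exponentially many nodes with a common factor, even to lower the error by one percent. For characteristic functions of balls, the cost is exponential in the dimension. The lower bounds apply to every method whose output is a sum of translates of one square-integrable radial kernel, including methods that learn the kernel as a mixture of many scales.

Several questions remain open. Our results concern high dimension and approximation on the whole space, and they do not cover $L^1$ or uniform approximation on compact sets. We have not found the best constant $c$ in Theorem 1. For $L\ge2$, Theorem 2 depends logarithmically on the cancellation between the groups $q_l$, and we do not know whether that dependence is necessary.

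## Appendix

Here $S$ is a sphere centered at the origin of $\mathbb R^r$, with its uniform probability measure. We use the bound $\Pr(|X|>t)\le2e^{-kt^2/2}$ for a coordinate $X$ on the unit sphere of $\mathbb R^k$ (Ball 1997).

The first lemma is a continuous form of the reweighting theorem of Cohen *et al.* (2015). Its proof uses a scatter estimator of the type studied by Maronna (1976).

**Lemma 1.** *Let $\mathcal E$ be a nonzero space of complex-valued real-analytic functions on $S$, of dimension at most $n$, and let $\Theta\ge2n$. There is a continuous $\alpha:S\to(0,1]$ such that $\Pr(\alpha<1)\le n/\Theta$ and*

$$\sup|\alpha g|^2\le\Theta\,E|\alpha g|^2\qquad(g\in\mathcal E).$$

**Proof.** Let $b(u)$ be the column vector of values of a basis. Put $\psi(x)=x$ for $0\le x\le\Theta$, and $\psi(x)=\Theta+\Theta\log(x/\Theta)$ for $x>\Theta$. On positive definite Hermitian matrices consider

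$$\Psi(A)=E\psi(b^*Ab)-\log\det A.$$

A nonzero element of $\mathcal E$ vanishes only on a null set. By compactness there is a $\zeta>0$ with $\Pr(|y^*b|^2\ge\zeta)\ge3/4$ for all unit vectors $y$. Hence

$$\Psi(A)\ge\tfrac34\psi(\zeta\|A\|)-n\log\|A\|\qquad(\|A\|\ge1),$$

and the right side tends to infinity with $\|A\|$. Also $\Psi(A)\to\infty$ as $\det A\to0$. So $\Psi$ attains its minimum, at which

$$E[\alpha^2bb^*]=A^{-1},\qquad \alpha^2=\psi'(b^*Ab)=\min(1,\Theta/b^*Ab).$$

The function $\alpha^2b^*Ab$ has mean $\dim\mathcal E$, is at most $\Theta$, and equals $\Theta$ wherever $\alpha<1$. This proves the probability bound. For $g=y^*b$,

$$|\alpha g|^2\le\alpha^2(b^*Ab)(y^*A^{-1}y)\le\Theta\,E|\alpha g|^2.\qquad\square$$

The next lemma expresses the resemblance between spherical averaging in high dimension and a noise operator. A related comparison is used by Klartag and Regev (2011).

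**Lemma 2.** *Let $U(u,v)$ be a sum of $k$ products of a continuous function of $u$ and a continuous function of $v$. Put $Q=\sqrt k\,\|U\|_{L^2(S\times S)}$. There is a function $F$, analytic and bounded by $Q$ on $|t|<2/5$, such that*

$$|E_tU-F(t)|\le2e^{-(r-1)/8}Q\qquad(-2/5<t<2/5).$$

**Proof.** The singular values of $U$ sum to at most $Q$. Expand its singular functions in spherical harmonics. The Funk–Hecke formula gives

$$E_tU=\sum_{l\ge0}c_lG_l(t),\qquad \sum_l|c_l|\le Q,$$

where the $G_l$ are the Gegenbauer polynomials normalized by $G_l(1)=1$. Laplace's formula states that

$$G_l(t)=E\left(t+i\sqrt{1-t^2}\,X\right)^l,$$

where $X$ is a coordinate on the unit sphere of $\mathbb R^{r-1}$. (For both formulas see Atkinson and Han 1).

Define $F$ by restricting these expectations to $|X|\le1/2$. On that event the expression in parentheses has modulus at most $0.4+0.5\sqrt{1.16}<1$ throughout the complex disc. For real $t$ its modulus is at most 1 for every $X$, and the omitted event has probability at most $2e^{-(r-1)/8}$. □

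The last lemma is a form of the classical minimum-modulus estimate (Levin 1996).

**Lemma 3.** *Let $F$ be analytic and bounded by $Q\ge2$ on $|t|<2/5$. Suppose that $|F(t_0)|\ge1$, where $t_0\in[-\beta,\beta]$ and $0<\beta\le1/20$. There is an integer $0\le d\le C\log Q/\log(1/\beta)$ such that, for $0<\theta<1$, we have $|F|\ge Q^{-2}\theta^d$ on $[-\beta,\beta]$ outside at most $d$ intervals of total length at most $24\beta\theta$.*

**Proof.** Let $z_1,\dots,z_d$ be the zeros in $|z-t_0|<4\beta$, counted with multiplicity. Jensen's formula on the disc of radius $1/3$ about $t_0$ gives $1\le Q(12\beta)^d$. This bounds $d$.

Divide $F$ by the Blaschke product of these zeros in the disc of radius $4\beta$. The quotient has no zeros there, is bounded by $Q$, and has modulus at least 1 at $t_0$. By Harnack's inequality its modulus is at least $Q^{-2}$ on $|t-t_0|\le2\beta$. Therefore, for $t\in[-\beta,\beta]$,

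$$|F(t)|\ge Q^{-2}\prod_{i=1}^d\frac{|t-\operatorname{Re}z_i|}{6\beta}.$$

By a theorem of Pólya (1928), the real set on which a monic real polynomial of degree $d\ge1$ has modulus at most $h^d$ has length at most $4h$. It consists of at most $d$ intervals. Take $h=6\beta\theta$. □
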